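\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lr}{\leftrightarrow}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Dimension-Free Convergence to the True Free Energy:\\ Beyond the Bethe Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koehler showed that on ferromagnetic Ising models, belief propagation and mean-field iteration started from all-ones optimize the Bethe and mean-field free energies at a dimension-free rate. Both objectives can miss the true free energy by $\Omega(n)$. We prove a dimension-free guarantee for the exact Gibbs variational principle. After $t$ sweeps of the standard random-cluster dynamics from all-ones, the law of the spins is within $24\|J\|_1/t$ of the optimum $\log Z$. This holds on every graph, at every temperature, and for every nonnegative external field, including zero. We also show that if all fields are at least $h\in(0,1]$, the dynamics mixes in $O(h^{-1}\log^2 n)$ sweeps, whatever the degrees and couplings; earlier near-linear time samplers treat $h$ as a fixed constant. Finally, $\log Z$ can be estimated to within $\epsilon\|J\|_1$ in time $\widetilde O((m+n)/\epsilon^2)$. The proofs rest on a correlation inequality which bounds the covariance of an increasing function with a connection event in terms of pivotal edges.
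\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices and $m\ge 1$ edges. An Ising model on $G$ is the distribution
\begin{equation}\label{eq:ising}
\pi(\sigma)=\exp\Big(\sum_{e\in E}J_e\sigma_e+h\cdot\sigma-\log Z\Big),\qquad \sigma\in\{\pm1\}^V,
\end{equation}
where $\sigma_e=\sigma_v\sigma_w$ for $e=vw$. Throughout, the model is \emph{ferromagnetic}: $J_e>0$ and $h_v\ge0$. We write $\langle\cdot\rangle$ for expectation under $\pi$, and $\|J\|_1=2\sum_eJ_e$ for the entrywise norm of the interaction matrix.

The usual reason to prefer a variational method to Markov chain Monte Carlo is speed. For ferromagnets, Koehler \cite{Koe} made this advantage rigorous. From the all-ones initialization, $t$ steps of mean-field iteration come within $(\|J\|_1+\|h\|_1)/t$ of the mean-field optimum, and $t$ steps of belief propagation (BP) come within $\sqrt{8mn(1+\|J\|_\infty)/t}$ of the Bethe optimum. These bounds are \emph{dimension-free}: on a sparse model, a given accuracy per spin needs a number of passes over the graph that is independent of $n$. The known guarantees for Markov chains on general ferromagnets \cite{JS,GJ,FGZ} need a number of passes that grows polynomially with $n$.

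The drawback of the variational methods is their bias. Even on a union of disjoint triangles, the Bethe optimum differs from $\log Z$ by $\Omega(n)$. It is natural to ask whether some bias is the price of a dimension-free rate. We show that it is not. A standard Markov chain, started from all-ones, optimizes the \emph{exact} variational objective at the dimension-free rate $O(\|J\|_1/t)$.

\subsection{Background: the variational principle and random-cluster dynamics}
For a distribution $P$ on $\{\pm1\}^V$ with entropy $H(P)$, let
\[
\Phi(P):=\E_P\Big[\sum_eJ_e\sigma_e+h\cdot\sigma\Big]+H(P).
\]
Then $\log Z-\Phi(P)=\mathrm{KL}(P\,\|\,\pi)$, so $\max_P\Phi(P)=\log Z$. The mean-field approximation restricts the domain of $\Phi$, and the Bethe approximation replaces $\Phi$ by a surrogate. We work with $\Phi$ itself.

Set
\[
\theta_e:=\tanh J_e,\qquad d_v:=\sum_{e\ni v}\theta_e,\qquad W:=\sum_e\theta_e\le\min\{m,\|J\|_1/2\}.
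\]
For $\omega\subseteq E$ let $b(\omega):=\prod_{e\in\omega}\theta_e\prod_{e\notin\omega}(1-\theta_e)$. The Edwards--Sokal coupling \cite{ES} is the joint law
\begin{equation}\label{eq:es}
\Pr(\sigma,\omega)\propto b(\omega)\,e^{h\cdot\sigma}\prod_{e\in\omega}(1+\sigma_e).
\end{equation}
Its first marginal is $\pi$. Its second is the \emph{random-cluster measure}
\begin{equation}\label{eq:rc}
\phi(\omega)\propto\prod_{e\in\omega}\frac{2\theta_e}{1-\theta_e}\prod_C2\cosh h(C),
\end{equation}
where $C$ runs over the \emph{clusters} (components) of $(V,\omega)$ and $h(C)=\sum_{v\in C}h_v$. Given $\sigma$, each edge with $\sigma_e=1$ belongs to $\omega$ independently with probability $p_e:=2\theta_e/(1+\theta_e)$. Given $\omega$, each cluster $C$ receives one spin, independently, with mean $\tanh h(C)$. Write $C_v$ for the cluster of $v$, and $x\lr y$ if $C_x=C_y$. Then
\[
M_v(\omega):=\E[\sigma_v\mid\omega]=\tanh h(C_v),\qquad
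c_{xy}(\omega):=\E[\sigma_x\sigma_y\mid\omega]=\begin{cases}1&x\lr y,\\ M_xM_y&\text{otherwise.}\end{cases}
\]

In the \emph{random-cluster dynamics}, every edge has a Poisson clock of rate one, and is resampled from its conditional law under $\phi$ when the clock rings. The probability $q_e$ of including $e$ has odds
\begin{equation}\label{eq:odds}
o_e(\omega):=\frac{q_e}{1-q_e}=\frac{\theta_e}{1-\theta_e}\big(1+c_e(\omega\setminus e)\big).
\end{equation}
We call one unit of time a \emph{sweep}. An update takes amortized time $O(\log^2n)$, using the dynamic connectivity structure of \cite{HLT} with the sums $h(C)$ stored in its spanning trees. (Arithmetic operations have unit cost.) A sweep therefore costs the same as a BP iteration, up to logarithmic factors.

\subsection{Our Results}
\begin{defn}
The \emph{all-ones initialization} draws $\omega_0$ from \eqref{eq:es} given $\sigma=\vec1$, so each edge is included independently with probability $p_e$. We write $P_t$ for the law of the spins obtained by running the dynamics for $t$ sweeps and then drawing $\sigma$ given $\omega_t$.
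\end{defn}

\begin{theorem}\label{thm:main}
For every ferromagnetic Ising model and every $t>0$,
\[
0\le\log Z-\Phi(P_t)\le\frac{48W}{t}\le\frac{24\|J\|_1}{t}.
\]
More precisely, let $s=12/(t+12)$. Then $P_t(\sigma)\le e^{4sW}\pi(\sigma)$ for every $\sigma$. Also, for every $A\subseteq V$, the product $\sigma_A=\prod_{v\in A}\sigma_v$ satisfies
\[
\langle\sigma_A\rangle_{J,\,h}\le\E_{P_t}[\sigma_A]\le\langle\sigma_A\rangle_{(1+s)J,\;h+sd}.
\]
\end{theorem}

\begin{remark}[Scaling]
When $\|J\|_1=O(n)$, the error in the free energy density is $O(1/t)$, on sparse and dense graphs alike. The pointwise bound says more. After $O(1/\epsilon)$ sweeps, every event with Gibbs probability at most $e^{-\epsilon n}$ has probability at most $e^{-\epsilon n/2}$ under $P_t$. The last assertion controls each individual marginal, up to a perturbation of the parameters of order $1/t$.
\end{remark}

The same method gives exponential convergence in total variation, at a rate that is linear in the external field. Let $h_{\min}:=\min_vh_v$, and let $\chi:=\max_w\sum_yd_y\langle\sigma_w\sigma_y\rangle$ be the weighted (untruncated) susceptibility.

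\begin{theorem}\label{thm:mix}
There is an absolute constant $C$ such that, for $\epsilon\in(0,1/2]$, the law of $\omega_t$ is within total variation distance $\epsilon$ of $\phi$ in each of the following cases.
\begin{enumerate}
\item[(i)] The initial state is arbitrary, $h_v\ge\delta d_v$ for all $v$, and $t\ge C(1+1/\delta)\log(n/\epsilon)$.
\item[(ii)] The initial state is arbitrary, and $t\ge C\min\{n,\,1+1/h_{\min}\}\log^2(n/\epsilon)$.
\item[(iii)] The initial state is empty, and $t\ge C(1+\chi)\log(n/\epsilon)$.
\end{enumerate}
\end{theorem}

Part (ii) makes no assumption on degrees or couplings. Part (i) gives a near-linear time algorithm for the true free energy, with the same $1/\epsilon^2$ dependence that \cite{Koe} obtains for the Bethe free energy.

\begin{theorem}\label{thm:logz}
There is a randomized algorithm which, given a ferromagnetic Ising model and $\epsilon$ with $1/\|J\|_1\le\epsilon\le1$, estimates $\log Z$ to within $\epsilon\|J\|_1$ with probability at least $0.9$, in expected time $O(\epsilon^{-2}(m+n)\log^3n)$.
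\end{theorem}

In Section~\ref{sec:sw} we also deduce that the Swendsen--Wang dynamics has relaxation time $O(1+\delta^{-2})$ in case (i). We do not know whether the exponents in $1/t$ and $1/h_{\min}$ are optimal.

\medskip\noindent\textbf{Techniques: }
We take two ideas from \cite{Koe}: trapping a monotone iteration below a pre-fixpoint, and adding a small field that appears only in the analysis. Here the pre-fixpoints are random-cluster measures with slightly stronger couplings and fields. The dynamics pushes such a measure downward, at a speed measured by pivotal edges. We lower the couplings and fields continuously to their true values, slowly enough that the dynamics stays below the moving measure.

The difficulty is that the speed of the moving measure is a covariance. For random-cluster models, covariances can be much larger than pivotal probabilities (see \cite{DCM}). Our main technical result, Theorem~\ref{thm:cov}, bounds the one by the other. To prove it we expand a connection event over trails, adapting the random-walk representation of Brydges, Fr\"ohlich and Spencer \cite{BFS}, and then erase each trail one edge at a time.

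\subsection{Related Work}
The question studied here comes from \cite{Koe}, which builds on the analysis of BP in a positive field by Dembo and Montanari \cite{DM}.

Jerrum and Sinclair \cite{JS} gave the first polynomial-time approximation scheme for $Z$. Guo and Jerrum \cite{GJ} proved that the random-cluster dynamics mixes in polynomial time, and Feng, Guo and Wang \cite{FGW} extended this to external fields. These proofs also change configurations one edge at a time along paths. Recently Feng, Guo and Zhang \cite{FGZ} combined the dynamics with cut sparsification to sample zero-field models in time $\widetilde O(n^2)$. On sparse graphs, Theorem~\ref{thm:mix}(ii) recovers that running time. The point of Theorem~\ref{thm:main} is to control the chain at the much earlier times $t\ll n$.

For a fixed positive field, near-linear time samplers were obtained on bounded-degree graphs in \cite{CLV,FGW}, and on general graphs by Chen and Zhang \cite{CZ}. Feng and Yang \cite{FY} used monotonicity to obtain such a bound for the random-cluster dynamics itself. Chen, Ju, Miao, Yin and Zhang \cite{CJMYZ} proved optimal mixing of the Swendsen--Wang dynamics in a fixed field on bounded-degree graphs. These works go through spectral or entropic independence, and in the bounds of \cite{CZ,FY} the power of $\log n$ grows as the field tends to zero. We know of no earlier near-linear bound that is polynomial in $1/h_{\min}$.

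Glauber dynamics on spins from the all-plus state has been analyzed on lattices and on random regular graphs \cite{GhS,GaS}. Example~\ref{ex:gibbs} shows that it cannot satisfy Theorem~\ref{thm:main} on general graphs. Bounds on spin dynamics in terms of the susceptibility appear in \cite{BD}.

\section{A Covariance Inequality for Increasing Functions}

\subsection{Background: monotonicity}\label{sec:background}
We write $\mu[g]$ for the expectation of $g$ under $\mu$, and $\mu\preceq\mu'$ if $\mu[g]\le\mu'[g]$ for all increasing $g$. We use the following standard facts (see \cite{Gri}, and \cite{KR} for FKG with continuous coordinates).

\emph{Griffiths' inequalities.} In a ferromagnet, $\langle\sigma_A\rangle\ge0$ and $\Cov_\pi(\sigma_A,\sigma_B)\ge0$. Hence $\langle\sigma_A\rangle$ is increasing in $J$ and $h$.

\emph{The FKG inequality.} Suppose a measure on a finite product of intervals and two-point sets has a positive log-supermodular density with respect to a product measure. Then increasing functions are nonnegatively correlated. This applies to $\phi$, because the odds \eqref{eq:odds} are increasing in $\omega$.

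\emph{The grand coupling.} Attach a uniform mark $U\in[0,1]$ to each clock ring, and include the edge if $U\le q_e$. This couples all initial states and preserves inclusion. So if $\cL$ is the generator of the dynamics, $e^{t\cL}$ preserves increasing functions. Since $\theta_e\le q_e\le p_e$, we have $\Ber(\theta)\preceq\phi\preceq\Ber(p)$, where $\Ber$ denotes a product measure.

\emph{The ghost vertex.} Add a new vertex, joined with coupling $h_v$ to each $v$ with $h_v>0$. Let $\hat\phi$ be the zero-field random-cluster measure on the enlarged graph. Its restriction to $E$ is $\phi$. Given that restriction, each cluster $C$ is attached to the ghost independently with probability $\tanh h(C)$.

For a function $g$ of $\omega$, define
\[
\nabla_eg(\omega):=g(\omega\cup e)-g(\omega),\qquad I(g):=\sum_{e\in E}\theta_e\,\phi[\nabla_eg].
\]
Note that $\nabla_eg(\omega)=0$ when $e\in\omega$. Sums over $(v,w)$ run over both orientations of each edge of $E$.

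\begin{theorem}\label{thm:cov}
Let $g$ be increasing.
\begin{enumerate}
\item[(a)] For every $h\ge0$,
\[
\Cov_\phi\Big(g,\sum_xh_xM_x\Big)\le\sum_{(v,w)}\theta_{vw}\,\langle\sigma_w\rangle\,\phi[M_v\nabla_{vw}g]\le2I(g).
\]
\item[(b)] If $h=0$, then for all $x,y\in V$,
\[
\Cov_\phi\big(g,\one[x\lr y]\big)\le\sum_{(v,w)}\theta_{vw}\,\langle\sigma_w\s_y\rangle\,\phi\big[\one[x\lr v]\,\nabla_{vw}g\big].
\]
\end{enumerate}
\end{theorem}

The constant in (a) depends on neither the graph nor the parameters. This is the source of all our dimension-free bounds.

\subsection{Expansion over trails}
Define even measures on $[-1,1]$ by
\[
\nu_0=\tfrac12(\delta_{1}+\delta_{-1}),\qquad
\nu_j(ds)=\frac1{2(j-1)!}\Big(\frac{1-s^2}2\Big)^{j-1}ds\quad(j\ge1).
\]
For smooth $f$ and every $j\ge0$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int s f(s)\,\nu_j(ds)=\int f'(s)\,\nu_{j+1}(ds).
\end{equation}
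For $k\in\mathbb Z_{\ge0}^V$ let $\nu_k=\bigotimes_v\nu_{k_v}$. For $A\subseteq E$ and a function $u$ of $\sigma\in[-1,1]^V$, put
\[
F_k(A;u):=\int u(\sigma)\,e^{h\cdot\sigma}\prod_{e\in A}(1+\sigma_e)\,\nu_k(d\sigma),\qquad F_k(A):=F_k(A;1)>0.
\]
For $B\subseteq E$ let $Z_{k,B}:=\sum_\omega b(\omega)F_k(\omega\setminus B)$. Let $\E_{k,B}$ denote expectation under the \emph{depleted} law
\[
Z_{k,B}^{-1}\;b(\omega)\,e^{h\cdot\sigma}\prod_{e\in\omega\setminus B}(1+\sigma_e)\,\nu_k(d\sigma).
\]
For $k=0$ and $B=\emptyset$ this is \eqref{eq:es}. We abbreviate $Z_0=Z_{0,\emptyset}$.

We prove both parts of Theorem~\ref{thm:cov} at once. Call $(u,\alpha)$ a \emph{source} if either $u=1$ and $\alpha=h$, or $h=0$, $u=\sigma_y$ and $\alpha=\one_y$ for some vertex $y$. In both cases
\begin{equation}\label{eq:source}
h_vu+\partial u/\partial\sigma_v=\alpha(v)\qquad\text{for all }v.
\end{equation}

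Depletion lowers increasing functions and correlations. The following lemma is a consequence of the Griffiths and FKG inequalities, and is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:depletion}
If $k\le k'$ and $B\subseteq B'$, then $\E_{k',B'}[g(\omega)]\le\E_{k,B}[g(\omega)]$ for every increasing $g$. Moreover $\E_{k,B}[\sigma_wu]\le\langle\sigma_wu\rangle$ for every source $(u,\alpha)$ and every vertex $w$.
\end{lemma}

A \emph{trail} is a walk $\gamma=(v_0,\dots,v_\ell)$, with $\ell\ge0$, whose edges are distinct. We write $\gamma_-=v_0$ and $\gamma_+=v_\ell$, and we also use $\gamma$ for its set of edges. Let $k(\gamma)=\sum_{i=0}^\ell\one_{v_i}$ count its visits to each vertex, and let $k^-(\gamma)=k(\gamma)-\one_{\gamma_+}$.

\begin{lemma}\label{lem:trails}
For every source $(u,\alpha)$ and all $k$, $A$ and $v$,
\[
F_k(A;\sigma_vu)=\sum_{\gamma\subseteq A:\ \gamma_-=v}\alpha(\gamma_+)\,F_{k+k(\gamma)}(A\setminus\gamma).
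\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:ibp} in the variable $\sigma_v$ and use \eqref{eq:source}. This gives
\[
F_k(A;\sigma_vu)=\alpha(v)F_{k+\one_v}(A)+\sum_{w:\,vw\in A}F_{k+\one_v}(A\setminus vw;\sigma_wu).
\]
The claim follows by induction on $|A|$.
\end{proof}

\subsection{Erasing the trails}
\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $(u,\alpha)$ and $(u',\alpha')$ be sources, and let $X(\omega):=\sum_v\alpha'(v)\,\E[\sigma_vu\mid\omega]$. We show that
\begin{equation}\label{eq:unified}
\Cov_\phi(g,X)\le\sum_{(v,w)}\theta_{vw}\,\langle\sigma_wu\rangle\;\phi\big[\E[\sigma_vu'\mid\omega]\,\nabla_{vw}g\big].
\end{equation}
Part (a) is the case $u=u'=1$. Part (b) is the case $u=\sigma_y$, $u'=\sigma_x$. Write $\theta^B=\prod_{e\in B}\theta_e$. We use several times that, for any function $f$,
\begin{equation}\label{eq:force}
\sum_{\omega\supseteq B}b(\omega)f(\omega)=\theta^B\sum_\omega b(\omega)f(\omega\cup B).
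\end{equation}

\emph{Step 1: expansion.} Put $\rho(\gamma):=\alpha'(\gamma_-)\,\alpha(\gamma_+)\,\theta^\gamma Z_{k(\gamma),\gamma}/Z_0\ge0$. By Lemma~\ref{lem:trails} with $k=0$ and $A=\omega$, and then by \eqref{eq:force},
\[
\phi[gX]=\sum_\gamma\rho(\gamma)\,\E_{k(\gamma),\gamma}[g(\omega\cup\gamma)].
\]
Taking $g=1$ shows that $\phi[X]=\sum_\gamma\rho(\gamma)$. Define $a(\gamma):=\E_{k^-(\gamma),\gamma}[g(\omega\cup\gamma)]$. Lemma~\ref{lem:depletion} then gives
\[
\Cov_\phi(g,X)\le\sum_\gamma\rho(\gamma)\big(a(\gamma)-\phi[g]\big).
\]

\emph{Step 2: telescoping.} A trail of length zero has $a(\gamma)=\phi[g]$. Suppose that the trail $\eta$ consists of a trail $\zeta$ followed by one more edge $e$. Then $k^-(\eta)=k(\zeta)\ge k^-(\zeta)$, so Lemma~\ref{lem:depletion} gives $a(\zeta)\ge\E_{k^-(\eta),\eta}[g(\omega\cup\zeta)]$. Therefore
\[
a(\eta)-a(\zeta)\le\Delta(\eta):=\E_{k^-(\eta),\eta}\big[\nabla_eg(\omega\cup\zeta)\big],
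\]
and $\Delta(\eta)\ge0$. Summing over the initial segments of each $\gamma$, we obtain
\begin{equation}\label{eq:tele}
\Cov_\phi(g,X)\le\sum_{\eta\text{ of positive length}}\Delta(\eta)\sum_{\gamma\text{ beginning with }\eta}\rho(\gamma).
\end{equation}

\emph{Step 3: summing over the erased part.} Fix $\eta$ and let $w=\eta_+$. A trail $\gamma$ beginning with $\eta$ continues by a trail $\gamma'$ from $w$ that is edge-disjoint from $\eta$, and $k(\gamma)=k^-(\eta)+k(\gamma')$. Apply Lemma~\ref{lem:trails} at $w$ with $k=k^-(\eta)$ and $A=\omega\setminus\eta$, multiply by $b(\omega)$, and sum over $\omega$ using \eqref{eq:force}. The result is
\[
\sum_{\gamma\text{ beginning with }\eta}\rho(\gamma)
=\alpha'(\eta_-)\,\theta^\eta\,\frac{Z_{k^-(\eta),\eta}}{Z_0}\,\E_{k^-(\eta),\eta}[\sigma_wu].
\]
By Lemma~\ref{lem:depletion}, the last factor is at most $\langle\sigma_wu\rangle$.

\emph{Step 4: summing over the remaining part.} Again let $\eta$ be $\zeta$ followed by $e=vw$, where $v=\zeta_+$. Since $\nabla_eg$ vanishes on sets containing $e$,
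\begin{align*}
\theta^\eta Z_{k^-(\eta),\eta}\,\Delta(\eta)
&=\theta^\eta\sum_\omega b(\omega)\,F_{k(\zeta)}(\omega\setminus\zeta)\,\nabla_eg(\omega\cup\zeta)\\
&=\theta_e\sum_{\omega\supseteq\zeta}b(\omega)\,F_{k(\zeta)}(\omega\setminus\zeta)\,\nabla_eg(\omega).
\end{align*}
So the right side of \eqref{eq:tele} is at most
\[
\sum_{(v,w)}\theta_{vw}\langle\sigma_wu\rangle\sum_\omega\frac{b(\omega)}{Z_0}\,\nabla_{vw}g(\omega)
\sum_{\zeta\subseteq\omega:\ \zeta_+=v}\alpha'(\zeta_-)\,F_{k(\zeta)}(\omega\setminus\zeta).
\]
Reversing $\zeta$ changes neither its edge set nor $k(\zeta)$. By Lemma~\ref{lem:trails}, the innermost sum is therefore $F_0(\omega;\sigma_vu')$. Finally $b(\omega)F_0(\omega;\sigma_vu')/Z_0=\phi(\omega)\,\E[\sigma_vu'\mid\omega]$, which proves \eqref{eq:unified}.
\end{proof}

\subsection{The response to a change of temperature}
Theorem~\ref{thm:cov}(a) bounds the derivative of $\phi[g]$ with respect to the field. We also need its derivative with respect to the edge weights, which is $\Cov_\phi(g,|\omega|)$.

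\begin{lemma}\label{lem:edges}
Let $g$ be increasing. Let $E'\subseteq E$, and put $d'_v=\sum_{e\in E',\,e\ni v}\theta_e$ and $d'(C)=\sum_{v\in C}d'_v$. Then
\begin{align}
\Cov_\phi(g,|\omega|)&\le2I(g)+\sum_{e\in E}\theta_e\Cov_\phi(g,c_e),\label{eq:e1}\\
\sum_{e\in E'}\theta_e\Cov_\phi(g,c_e)&\le\Big(\max_w\sum_yd'_y\langle\sigma_w\sigma_y\rangle\Big)I(g),\label{eq:e2}\\
\sum_{e\in E'}\theta_e\Cov_\phi(g,c_e)&\le\Cov_\phi\Big(g,\sum_xd'_xM_x\Big)
+\frac12\sum_{(v,w)}\theta_{vw}\,\phi\big[d'(C_v)(1-M_v)\nabla_{vw}g\big].\label{eq:e3}
\end{align}
\end{lemma}
\begin{proof}
Let $\omega_e=\one[e\in\omega]$. By \eqref{eq:odds}, and because $c_e=1$ when $e\in\omega$,
\[
(1-\theta_e)\phi[\omega_eg]=\theta_e\phi[(1-\omega_e)(1+c_e)(g+\nabla_eg)]
=\theta_e\phi[(1+c_e)(g+\nabla_eg)]-2\theta_e\phi[\omega_eg].
\]
Applying this to $g-\phi[g]$ gives
\[
\Cov_\phi(g,\omega_e)=\frac{\theta_e}{1+\theta_e}\Big(\Cov_\phi(g,c_e)+\phi[(1+c_e)\nabla_eg]\Big).
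\]
Both terms are nonnegative, the first by FKG. Summing over $e$ proves \eqref{eq:e1}.

For the other two bounds we work under $\hat\phi$. Here connections may pass through the ghost, and $\Cov_\phi(g,c_{xy})=\Cov_{\hat\phi}(g,\one[x\lr y])$. Since $g$ does not depend on the ghost edges, Theorem~\ref{thm:cov}(b) bounds this covariance by $\sum_{(v,w)}\theta_{vw}\langle\sigma_w\sigma_y\rangle\phi[\nabla_{vw}g]$. Average this with the bound in which $x$ and $y$ are exchanged, and sum over $xy\in E'$ with weights $\theta_{xy}$. This proves \eqref{eq:e2}.

For \eqref{eq:e3}, let $R\subseteq V$ be the set of vertices connected to the ghost. Let $D=\one[x\lr y,\ x\notin R]$, so that
\[
\one[x\lr y]=\one[x\in R]+\one[y\in R]-\one[x\in R\text{ or }y\in R]+D.
\]
The subtracted indicator is increasing, so by FKG
\[
\Cov_\phi(g,c_{xy})\le\Cov_\phi(g,M_x+M_y)+\Cov_{\hat\phi}(g,D).
\]
Let $\mathcal R$ record $R$ and the states of all edges that meet $R$ or the ghost. Given $\mathcal R$, the remaining edges follow the zero-field random-cluster measure on $G[V\setminus R]$. Thus $\E[D\mid\mathcal R]$ is the zero-field correlation of $\sigma_x$ and $\sigma_y$ in $G[V\setminus R]$, or zero if $x$ or $y$ lies in $R$. By Griffiths' inequalities this is decreasing in $R$, so its covariance with $g$ is nonpositive. The law of total covariance, followed by Theorem~\ref{thm:cov}(b) in $G[V\setminus R]$, now gives
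\[
\Cov_{\hat\phi}(g,D)\le\E\big[\Cov_{\hat\phi}(g,D\mid\mathcal R)\big]
\le\sum_{(v,w)}\theta_{vw}\,\hat\phi\big[\one[x\in C_v,\ v\notin R]\,\nabla_{vw}g\big].
\]
Given $\omega$, the event $v\notin R$ has probability $1-M_v$. Averaging over the roles of $x$ and $y$, and summing as before, proves \eqref{eq:e3}.
\end{proof}

\begin{lemma}\label{lem:response}
For increasing $g$ we have $\Cov_\phi(g,|\omega|)\le(2+\chi)I(g)$. If $h_v\ge\delta d_v$ for all $v$, then also
\[
\Cov_\phi\Big(g,\sum_xd_xM_x\Big)\le\frac2\delta\,I(g),\qquad
\Cov_\phi(g,|\omega|)\le\Big(2+\frac3\delta\Big)I(g).
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:e1} and \eqref{eq:e2}. The second follows from Theorem~\ref{thm:cov}(a), since each $\Cov_\phi(g,M_x)$ is nonnegative. For the third, use \eqref{eq:e1} and \eqref{eq:e3} with $E'=E$. Since $z(1-\tanh z)\le1$ for $z\ge0$, we have $d(C_v)(1-M_v)\le1/\delta$. So the last term of \eqref{eq:e3} is at most $I(g)/\delta$.
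\end{proof}

\section{Dimension-Free Convergence of Random-Cluster Dynamics}

\subsection{Pre-fixpoints and post-fixpoints}
For $\lambda>0$, let $\phi^{\lambda,h'}$ be the measure \eqref{eq:rc} with field $h'$ and an extra factor $\lambda^{|\omega|}$. This is again the random-cluster measure of a ferromagnet, with parameters
\[
\theta'_e=\frac{\lambda\theta_e}{1+(\lambda-1)\theta_e}\le\max\{1,\lambda\}\,\theta_e.
\]
For such a measure $\psi$, write $I_\psi(g)=\sum_e\theta'_e\,\psi[\nabla_eg]$, and let $M'_v=\tanh h'(C_v)$. Differentiating \eqref{eq:rc} gives
\begin{equation}\label{eq:deriv}
\lambda\,\partial_\lambda\psi[g]=\Cov_\psi(g,|\omega|),\qquad
\partial_{h'_v}\psi[g]=\Cov_\psi(g,M'_v).
\end{equation}
Comparing the odds \eqref{eq:odds} shows that, for every $h'\ge0$,
\begin{equation}\label{eq:sandwich}
\phi^{1/2,h'}\preceq\Ber(\theta)\preceq\phi\preceq\Ber(p)\preceq\phi^{2,h'}.
\end{equation}

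Below, $\cL$ is always the generator for the original model. The next lemma says that the measures above $\phi$ are strict pre-fixpoints of its dynamics, and those below $\phi$ are strict post-fixpoints.

\begin{lemma}\label{lem:slack}
Let $\psi=\phi^{\lambda,h'}$ and let $g$ be increasing. If $\lambda\ge1$ and $h'\ge h$, then $\psi[\cL g]\le-(1-1/\lambda)I_\psi(g)$. If $\lambda\le1$ and $h'=h$, then $\psi[\cL g]\ge(1-\lambda)I_\psi(g)$.
\end{lemma}
\begin{proof}
Let $q'_e$ and $o'_e$ be the conditional probabilities and odds under $\psi$. Conditioning on $\omega\setminus e$, we find
\[
\psi[\cL g]=\sum_e\psi\big[(q_e-q'_e)\big(g(\omega\cup e)-g(\omega\setminus e)\big)\big]
=\sum_e\psi\Big[\frac{q_e-q'_e}{1-q'_e}\nabla_eg\Big]
=\sum_e\psi\Big[\frac{o_e-o'_e}{1+o_e}\nabla_eg\Big].
\]
In the first case $o'_e\ge\lambda o_e$, so $(o'_e-o_e)/(1+o_e)\ge(1-1/\lambda)q'_e\ge(1-1/\lambda)\theta'_e$. In the second case $o'_e=\lambda o_e$, so $(o_e-o'_e)/(1+o_e)=(1-\lambda)q_e\ge(1-\lambda)\theta'_e$.
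\end{proof}

We combine this with the usual comparison principle for monotone semigroups. Let $\mu_t$ be the law of $\omega_t$.

\begin{lemma}\label{lem:compare}
Let $\psi_t$ be a continuously differentiable path of probability measures with $\mu_0\preceq\psi_0$, and let $r(t)\ge0$ be continuous. Suppose that $\frac d{dt}\psi_t[g]\ge\psi_t[\cL g]-r(t)$ for every increasing $g$ with values in $[0,1]$. Then every such $g$ satisfies
\[
\mu_T[g]\le\psi_T[g]+\int_0^Tr(t)\,dt.
\]
The same holds with the three comparisons reversed and $r$ replaced by $-r$.
\end{lemma}
\begin{proof}
The function $g_t=e^{(T-t)\cL}g$ is increasing and takes values in $[0,1]$. Hence $\frac d{dt}(\psi_t[g_t])\ge-r(t)$. Integrate, and use $\mu_T[g]=\mu_0[g_0]\le\psi_0[g_0]$. The reversed case is identical.
\end{proof}

\subsection{Main convergence bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=12/(t+12)$, $\lambda=1+s$, and $\psi_t:=\phi^{\lambda,\,h+sd}$. We first show that
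\begin{equation}\label{eq:trap}
\phi\preceq\mu_t\preceq\psi_t\qquad\text{for all }t\ge0.
\end{equation}
Since $\mu_0=\Ber(p)$, this holds at $t=0$ by \eqref{eq:sandwich}. The lower bound persists because the dynamics is monotone and $\phi$ is stationary.

For the upper bound, let $g$ be increasing. Under $\psi_t$ the field at $v$ is at least $sd_v$, and the weighted degree of $v$ is at most $2d_v$. Lemma~\ref{lem:response} with $\delta=s/2$, and Theorem~\ref{thm:cov}(a), give respectively
\[
\Cov_{\psi_t}(g,|\omega|)\le\Big(2+\frac6s\Big)I_{\psi_t}(g),\qquad
\Cov_{\psi_t}\Big(g,\sum_vd_vM'_v\Big)\le\frac2s\,I_{\psi_t}(g).
\]
We have $\dot s=-s^2/12$ and $s\le1$. So by \eqref{eq:deriv} and Lemma~\ref{lem:slack},
\begin{align*}
-\frac d{dt}\psi_t[g]&\le\frac{s^2}{12}\Big(\frac{2+6/s}{\lambda}+\frac2s\Big)I_{\psi_t}(g)\\
&=\frac s\lambda\cdot\frac{2s+6+2\lambda}{12}\,I_{\psi_t}(g)
\le\frac s\lambda\,I_{\psi_t}(g)\le-\psi_t[\cL g].
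\end{align*}
Lemma~\ref{lem:compare} with $r=0$ now proves \eqref{eq:trap}.

Next we bound the density of $P_t$. As in \cite{PW}, we use that monotone dynamics preserve increasing densities. Let $f_t=\mu_t/\phi$. Adding an edge $e$ multiplies $f_0$ by $2/(1+c_e)\ge1$, so $f_0$ is increasing. By reversibility $f_t=e^{t\cL}f_0$, so $f_t$ is increasing too. For every $\sigma$, the law of $\omega$ given $\sigma$ in \eqref{eq:es} is dominated by $\mu_0$. Therefore
\[
\frac{P_t(\sigma)}{\pi(\sigma)}=\E[f_t(\omega)\mid\sigma]\le\mu_0[f_t]=\mu_t[f_0]\le\psi_t[f_0]=\mu_0[\psi_t/\phi].
\]
In the form \eqref{eq:rc}, the ratio of the unnormalized weights of $\psi_t$ and $\phi$ lies between $1$ and $(1+s)^{|\omega|}e^{2sW}$, because $\sum_vd_v=2W$. Hence $\psi_t/\phi\le(1+s)^{|\omega|}e^{2sW}$. Since $p_e\le2\theta_e$,
\[
\frac{P_t(\sigma)}{\pi(\sigma)}\le e^{2sW}\prod_e(1+sp_e)\le e^{4sW}.
\]
It follows that $\log Z-\Phi(P_t)=\mathrm{KL}(P_t\,\|\,\pi)\le4sW\le48W/t$.

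Finally, $\E[\sigma_A\mid\omega]$ is the product of $\tanh h(C)$ over the clusters with $|C\cap A|$ odd. This is increasing in both $\omega$ and $h$. The couplings $J'$ of $\psi_t$ satisfy $e^{2J'_e}=1+\lambda(e^{2J_e}-1)\le e^{2\lambda J_e}$. The bounds on $\E_{P_t}[\sigma_A]$ now follow from \eqref{eq:trap} and Griffiths' inequalities.
\end{proof}

\subsection{Some Examples}
\begin{example}[The Bethe approximation]
Take $n/3$ disjoint triangles with coupling $J$ and no field. The Bethe optimum is $n\log(2\cosh J)$, and $\log Z$ exceeds it by $\frac n3\log(1+\tanh^3J)$. So the error of BP remains $\Omega(n)$ for all $t$, while the error in Theorem~\ref{thm:main} is $O(n/t)$.
\end{example}

\begin{example}[Updating spins]\label{ex:gibbs}
Glauber dynamics on spins is also monotone, but from all-ones it can converge exponentially more slowly. Take $n/k$ disjoint cliques of large odd size $k$, with couplings $2/k$ and no field. This is the low-temperature Curie--Weiss model, so the magnetization $S$ of a clique satisfies $\pi(|S|=1)\le e^{-ck}$ for an absolute constant $c>0$.

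Start one clique from $\pi(\cdot\mid S>0)$, which has density at most $2$. It reaches $S=-1$ within $t$ sweeps with probability at most $2kte^{-ck}$. By monotonicity the same bound holds from all-ones. For a suitable $k=O(\log t)$, each clique is then positive with probability at least $3/4$ at time $t$, compared with $1/2$ under $\pi$. The cliques are independent, so the error in $\Phi$ is $\Omega(n/\log t)$.
\end{example}

\begin{example}[Critical lattices]
On a cube in $\mathbb Z^D$, $D\ge3$, with no field and at the critical temperature, the infrared bound \cite{FSS} gives $\chi=O(n^{2/D})$. Theorem~\ref{thm:mix}(iii) then gives a sampler with running time $\widetilde O(n^{1+2/D})$.
\end{example}

\section{Exponential Convergence and Computing the Free Energy}

\subsection{Coalescence}
In this section the field is held fixed, and $\phi^\lambda:=\phi^{\lambda,h}$.

\begin{lemma}\label{lem:coalesce}
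Suppose that for every $\lambda\in[1/2,2]$ and every increasing $g$ with values in $[0,1]$,
\begin{equation}\label{eq:hyp}
\Cov_{\phi^\lambda}(g,|\omega|)\le K\,I_{\phi^\lambda}(g)+r.
\end{equation}
Then in the grand coupling all chains agree at time $t_0+t$, except with probability at most
\[
me^{-t_0}+m^2e^{-t/K}+2mr.
\]
If \eqref{eq:hyp} is assumed only for $\lambda\in[1/2,1]$, the same bound holds for the chain started from $\emptyset$ and the stationary chain.
\end{lemma}
\begin{proof}
With probability at least $1-me^{-t_0}$, every clock rings before $t_0$. Condition on such a collection of ring times in $[0,t_0]$, and let $U_e$ be the last mark of $e$. At time $t_0$ every chain lies between $\{e:U_e\le\theta_e\}$ and $\{e:U_e\le p_e\}$. By \eqref{eq:sandwich}, its law lies between $\phi^{1/2}$ and $\phi^2$.

Restart time at $t_0$, and put $\lambda_+=1+e^{-t/K}$ and $\lambda_-=1/\lambda_+$. These functions start at $2$ and $1/2$, and they satisfy
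\[
-K\dot\lambda_+/\lambda_+=1-1/\lambda_+,\qquad K\dot\lambda_-/\lambda_-=1-\lambda_-.
\]
By \eqref{eq:deriv}, \eqref{eq:hyp} and Lemma~\ref{lem:slack}, the paths $\phi^{\lambda_+}$ and $\phi^{\lambda_-}$ satisfy the two versions of Lemma~\ref{lem:compare}. In each case the error term is $r|\dot\lambda_\pm|/\lambda_\pm$, and its integral is at most $r\log2$.

Take $g=|\omega|/m$. The chains $\omega^+$ and $\omega^-$ started from $E$ and $\emptyset$ then satisfy
\[
\E\big[|\omega^+|-|\omega^-|\big]\le\int_{\lambda_-}^{\lambda_+}\Var_{\phi^\lambda}(|\omega|)\,\frac{d\lambda}\lambda+2mr\le m^2e^{-t/K}+2mr.
\]
All chains lie between these two, so Markov's inequality proves the first claim. For the second, replace $\omega^+$ by the stationary chain, whose law is $\phi$ even given the ring times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(i) and (iii)]
In case (i), Lemma~\ref{lem:response} gives \eqref{eq:hyp} with $K=2+6/\delta$ and $r=0$, since $\theta'\le2\theta$. In case (iii), it gives \eqref{eq:hyp} for $\lambda\le1$ with $K=2+\chi$ and $r=0$, since lowering the couplings lowers $\chi$. In both cases apply Lemma~\ref{lem:coalesce}.
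\end{proof}

\subsection{Removing the dependence on degrees}
In a typical configuration, densely coupled sets are already connected, and vertices of high degree lie in large clusters. We make this precise with a standard decomposition from cut sparsification \cite{BK}.

\begin{lemma}\label{lem:degreefree}
There is an absolute constant $C$ such that for every ferromagnetic model, every $\Lambda\ge1$, and every increasing $g$ with values in $[0,1]$,
\[
\Cov_\phi(g,|\omega|)\le C\Lambda\min\{n,\,1+1/h_{\min}\}\,I(g)+C\Lambda n^5e^{-\Lambda/16}.
\]
\end{lemma}
\begin{proof}
Start with the single part $V$. While some part has a cut of $\theta$-weight less than $\Lambda$ in its induced subgraph, split it along that cut. Let $E'$ be the set of edges between different final parts. A nonempty set $S\subseteq V$ is split at most $|S|-1$ times, so the edges of $E'$ inside $S$ have weight at most $\Lambda|S|$. By repeatedly removing a vertex of least weighted degree, we can therefore orient $E'$ so that each vertex has outgoing weight at most $2\Lambda$.

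Give each edge an independent exponential arrival time of rate $\theta_e$, and let $\xi$ be the set of edges that arrive by time $1$. Then $\theta_e/2\le\Pr(e\in\xi)\le\theta_e$. So we may couple $\xi$ with $\omega\sim\phi$ in such a way that $\xi\subseteq\omega$. We now bound the sum in \eqref{eq:e1}.

\emph{Edges outside $E'$.} While the arrived edges inside a final part form $j\ge2$ components, these merge at rate at least $j\Lambda/2$. So $\E[j-1]\le ne^{-\Lambda/2}$ at time $1$. Hence for $e\notin E'$,
\[
\Cov_\phi(g,c_e)\le\phi[1-c_e]\le ne^{-\Lambda/2}.
\]

\emph{Edges in $E'$.} Since $\sum_yd'_y\le2\Lambda n$, inequality \eqref{eq:e2} bounds their contribution by $2\Lambda n\,I(g)$. This proves the bound involving $n$.

Now suppose $h_{\min}>0$. By Chernoff bounds, with probability at least $1-2ne^{-\Lambda/16}$, every vertex $v$ has out-degree at most $4\Lambda$ in $\xi\cap E'$ and satisfies $d'_v\le\Lambda+4\deg_{\xi\cap E'}(v)$. No edge of $\xi$ leaves a cluster of $\omega$, so within a cluster the degrees sum to twice the out-degrees. It follows that the increasing event
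\[
\mathcal G:=\{\omega:\ d'(C_v)\le33\Lambda|C_v|\text{ for all }v\}
\]
satisfies $\phi(\mathcal G^c)\le2ne^{-\Lambda/16}$.

Let $Y=\sum_v(33\Lambda-d'_v)M_v$. Grouping the sum by clusters shows that $Y$ is nonnegative and increasing on $\mathcal G$. So $Y\one_{\mathcal G}$ is increasing, and FKG gives $\Cov_\phi(g,Y)\ge-\|Y\|_\infty\,\phi(\mathcal G^c)$. Together with Theorem~\ref{thm:cov}(a), this yields
\[
\Cov_\phi\Big(g,\sum_vd'_vM_v\Big)\le\frac{66\Lambda}{h_{\min}}I(g)+(33\Lambda n+n^2)\,\phi(\mathcal G^c).
\]
On $\mathcal G$ we also have $d'(C_v)(1-M_v)\le33\Lambda/h_{\min}$. So the last term of \eqref{eq:e3} is at most $(33\Lambda/h_{\min})I(g)+n^4\phi(\mathcal G^c)$. Adding these bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(ii)]
Apply Lemma~\ref{lem:degreefree} to each $\phi^\lambda$, with $\Lambda$ a sufficiently large constant multiple of $\log(n/\epsilon)$. Then apply Lemma~\ref{lem:coalesce}.
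\end{proof}

\subsection{Estimating the free energy}
We use thermodynamic integration with stratified sampling.

\begin{proof}[Proof of Theorem~\ref{thm:logz}]
Let $L=\sum_eJ_e$, $\delta=\epsilon/16$ and $h'=h+\delta d$. Let $f(\beta)$ be the free energy of the model with couplings $\beta J$ and field $h'$. Then $f(0)=\sum_v\log(2\cosh h'_v)$, and
\[
|f(1)-\log Z|\le2\delta W\le\epsilon\|J\|_1/16.
\]
For every $\beta\in(0,1]$ this model satisfies the hypothesis of Theorem~\ref{thm:mix}(i). Lemma~\ref{lem:coalesce} bounds the coalescence time of a monotone grand coupling. So coupling from the past \cite{PWi} produces an exact sample in $O(\delta^{-1}\log n)$ expected sweeps.

Divide $[0,1]$ into $k=\lceil1/\delta\rceil$ equal intervals. Independently for each $i\le k$, choose $\beta_i$ uniformly in the $i$th interval, sample $\sigma$ at $\beta_i$, and record $X_i=\sum_eJ_e\sigma_e$. Output $\hat f=f(0)+\frac1k\sum_iX_i$.

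Given $\beta_i$, the variable $X_i$ has mean $f'(\beta_i)$ and variance $f''(\beta_i)$. Hence $\E\hat f=f(1)$. Let $\Delta_i\ge0$ be the increase of $f'$ over the $i$th interval. Then $\Var(X_i)\le k\Delta_i+\Delta_i^2/4$. Since $0\le f'\le L$, we have $\sum_i\Delta_i\le L$. Using $\epsilon\|J\|_1\ge1$, we get
\[
\Var(\hat f)\le\frac Lk+\frac{L^2}{4k^2}\le\frac{(\epsilon\|J\|_1)^2}{31}.
\]
Chebyshev's inequality gives the claimed accuracy. The algorithm uses $O(\epsilon^{-2}\log n)$ sweeps in expectation, which gives the claimed running time.
\end{proof}

\subsection{Aside: Swendsen--Wang dynamics}\label{sec:sw}
The Swendsen--Wang dynamics alternately resamples $\omega$ and $\sigma$ in \eqref{eq:es}. Ullrich's general comparison \cite{Ull} matches one of its steps with a single edge update. In a field, one step can be matched with a constant fraction of a sweep.

\begin{theorem}
If $h_v\ge\delta d_v$ for all $v$, the Swendsen--Wang dynamics has relaxation time at most $1+9/\delta+18/\delta^2$.
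\end{theorem}
\begin{proof}
Let $K=2+6/\delta$. Lemma~\ref{lem:coalesce} with $t_0=t/K$ and $t\to\infty$ shows that the spectral gap of $\cL$ is at least $1/(K+1)$. Since $q_e\le2\theta_e$, every function $g$ satisfies
\[
\Var_\phi(g)\le2(K+1)\sum_e\theta_e\,\phi[(\nabla_eg)^2].
\]
Let $f$ be a function of the spins and take $g=\E[f\mid\omega]$. Then $\nabla_eg=\Cov(f,\sigma_e\mid\omega)/(1+c_e)$, which vanishes if $e$ lies inside a cluster.

Given $\omega$, write the spin of a cluster $C$ as $\tanh h(C)+s_CY_C$, where $s_C=1/\cosh h(C)$. The $Y_C$ are independent, with mean zero and variance one. Put $f_C=\E[fY_C\mid\omega]$ and $f_{CC'}=\E[fY_CY_{C'}\mid\omega]$. For an edge $e$ between distinct clusters $C$ and $C'$,
\[
(\nabla_eg)^2\le3\big(s_C^2f_C^2+s_{C'}^2f_{C'}^2+s_C^2s_{C'}^2f_{CC'}^2\big).
\]
We have $d(C)s_C^2\le1/(2\delta)$, because $\cosh^2z\ge1+z^2$. Bessel's inequality then gives $\sum_e\theta_e(\nabla_eg)^2\le\frac3{2\delta}\Var(f\mid\omega)$. Therefore
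\[
\Var_\pi(f)=\E[\Var(f\mid\omega)]+\Var_\phi(g)\le\Big(1+\frac{3(K+1)}\delta\Big)\E[\Var(f\mid\omega)].
\]
The last expectation is the Dirichlet form of the Swendsen--Wang dynamics.
\end{proof}

\appendix
\section{Monotonicity of the Depleted Measures}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:depletion}]
For $z=((z_e),(z_v))\in[0,1]^E\times[0,\infty)^V$, let
\[
Q(z):=\sum_{\tau\in\{\pm1\}^V}e^{\sum_vz_v\tau_v}\prod_e(1+z_e\tau_e)>0.
\]
Up to a product of one-variable factors, this is the partition function of a ferromagnet with couplings $\tanh^{-1}z_e$ and fields $z_v$. By Griffiths' inequalities, the mixed second derivatives of $\log Q$ in distinct variables are nonnegative. The power series of $Q$ has nonnegative coefficients, so $Q$ is increasing and $\log Q$ is convex in each $\log z_i$. Thus every entry of the Hessian of $\log Q$, in the variables $\log z_i$, is nonnegative. Integrating twice, and using continuity at the boundary, gives
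\begin{equation}\label{eq:ultra}
Q(z)\,Q(aa'z)\ge Q(az)\,Q(a'z)\qquad\text{for all }a,a'\in[0,1]^{E\cup V},
\end{equation}
where products are taken coordinatewise.

Write $\sigma_v=r_v\tau_v$ with $r_v=|\sigma_v|$. Take as reference measure the product of $b$ and the images of the $\nu_{k_v}$ under $|\cdot|$. Under $\E_{k,B}$, the pair $(r,\omega)$ has density proportional to
\[
\Psi_B(r,\omega):=Q\Big(\big(\one[vw\in\omega\setminus B]\,r_vr_w\big)_{vw\in E},\ (h_vr_v)_{v\in V}\Big).
\]
Lowering one coordinate of $(r,\omega)$ multiplies the argument of $Q$ by some vector $a\in[0,1]^{E\cup V}$. Lowering a different coordinate multiplies it by some $a'$, and lowering both multiplies it by $aa'$. So by \eqref{eq:ultra}, $\Psi_B$ is log-supermodular in each pair of coordinates. Being positive, it is log-supermodular, and FKG applies to $(r,\omega)$.

For the first claim it suffices to consider three elementary changes.
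\begin{itemize}
\item Adding an edge $e$ to $B$ multiplies the density by $\Psi_B(r,\omega\setminus e)/\Psi_B(r,\omega)$. This factor is decreasing in $\one[e\in\omega]$ because $Q$ is increasing. It is decreasing in the other coordinates by log-supermodularity.
\item Raising $k_v$ from $j\ge1$ to $j+1$ multiplies the measure by a constant times $1-r_v^2$, which is decreasing.
\item The law with $k_v=0$ is the law with $k_v=1$ conditioned on $r_v=1$. Since $\Psi_B$ is continuous, this is the limit as $j\to\infty$ of reweighting by the increasing functions $r_v^j$.
\end{itemize}
In each case, FKG shows that passing to the larger $(k,B)$ cannot increase the expectation of an increasing function.

For the second claim, condition on $(r,\omega)$. The signs $\tau$ then form a ferromagnet whose couplings and fields are at most those obtained with $r=\vec1$ and $B=\emptyset$. Infinite couplings are handled by continuity. Since also $r\le\vec1$, Griffiths' inequalities give
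\[
\E_{k,B}[\sigma_wu\mid r,\omega]\le\E_{0,\emptyset}[\sigma_wu\mid\omega].
\]
The right side is $M_w(\omega)$ or $c_{wy}(\omega)$, and so is increasing in $\omega$. By the first claim, its expectation under $\E_{k,B}$ is at most its expectation under $\phi$, which is $\langle\sigma_wu\rangle$.
\end{proof}

\end{document}
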